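# THE ERROR OF LÉVY INTERPOLATION IN OPTIMAL LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian bandit with infinitely divisible rewards can be embedded in a conditional Lévy process, and the Gittins index of the embedded problem has been proposed as a substitute for the true index. We determine the error of this substitution in natural exponential families. For nonnegative rewards, the true index lies between two interpolated indices whose sample sizes differ by a constant, and this constant depends on neither the prior nor the discount factor. As the sample size grows, the two stopping boundaries differ by an explicit Wiener–Hopf correction plus a vanishing error. This holds for every prior of full support, uniformly in the discount factor, up to horizons that are exponential in the sample size. For exponential rewards and a long, subexponential horizon, the true index is the interpolated one multiplied by $1-1/(3a)+o(1/a)$, where $a$ is the posterior shape parameter.

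*Keywords:* Gittins index; conditional Lévy process; continuity correction; optimal stopping; Wiener–Hopf factorization

2020 Mathematics Subject Classification: Primary 60G40; Secondary 60G51, 62L15

## 1. Introduction

In *optimal learning* (Powell and Ryzhov (2012)), a decision-maker acts repeatedly in a partly unknown environment and uses the outcomes to refine a Bayesian belief. The basic model is the *multi-armed bandit*, in which one of several independent alternatives is sampled in each period. A sample pays a reward and also informs later choices, so *exploration* has to be weighed against *exploitation*. Under geometric discounting, it is optimal to sample the alternative with the largest Gittins index (Gittins *et al.* (2011)).

The index is defined by a stopping problem whose effective horizon grows as the discount factor approaches 1, and this has led to continuous-time approximations. For normal rewards, the approximating problem is driven by Brownian motion (Bather (1983), Chang and Lai (1987), Brezzi and Lai (2002)). It overstates the index, because it allows stopping between observations. Yao (2006) reduced this bias using the continuity correction of Chernoff (1965). He noted that this use of the correction lacked a rigorous justification, and asked whether it extends to nonnormal rewards.

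For infinitely divisible rewards, such as exponential and Poisson, Ding and Ryzhov (2016) replaced Brownian motion by a conditional Lévy process that interpolates the rewards. They described the resulting index by a free-boundary problem and studied its scaling, monotonicity, and continuity. They did not estimate its distance from the index of the original bandit. That distance is the subject of this paper.

Existing corrections do not provide it. Chernoff's result was extended to other random walks by Chernoff and Petkau (1976), Hogan (1986), and Lai *et al.* (2007), and to time-homogeneous diffusions by Dupuis and Wang (2005). In these works, the payoff is fixed and the continuous-time process is a diffusion. Explicit indices are known when the state of an arm is itself a Lévy process (Kaspi and Mandelbaum (1995)), and Noba *et al.* (2026) compared random and continuous decision times in that setting. Among our Bayesian models, this time-homogeneous structure corresponds to two-point priors, as in Cohen and Solan (2013).

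The main difficulty is uniformity. The boundary is unknown, it changes with the prior and the discount factor, and the time step is not small. Our argument uses no smoothness of the boundary. We show that the two value functions differ by roughly the cost of one observation at most. We also show that, for a concentrated belief, each of them has a universal shape near its own boundary. These shapes grow quadratically, so only one displacement can keep their difference bounded. Passing to a canonical local problem goes back to Chernoff (1965), and the compactness argument is in the spirit of blow-up methods for obstacle problems (Caffarelli (1977)).

Our results are as follows.

1. We bound the interpolation error nonasymptotically, with a constant that is independent of the prior and the discount factor (Theorem 3.1).
2. We identify the error up to $o(1)$, on the scale of a single reward, for every infinitely divisible natural exponential family and every prior of full support (Theorem 3.2). This answers Yao's question for these families, with the Lévy interpolation as the continuous-time model.
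3. We evaluate the correction in the gamma-exponential and gamma-Poisson models (Section 4), and obtain a rigorous form of the normal correction (Section 6).

## 2. Optimal learning with infinitely divisible rewards

Section 2.1 defines the model, and Section 2.2 puts the discrete and interpolated indices in a common form. Section 2.3 explains why a restriction on the reward family is needed.

### 2.1. Learning models

Let $\Theta$ be an open interval, and let $\psi$ be smooth on $\Theta$ with $\psi''>0$. Under $\mathbb P_\theta$, let $(X_t)$ be a Lévy process with $\mathbb E_\theta e^{uX_t}=e^{t(\psi(\theta+u)-\psi(\theta))}$. Then

$$\frac{d\mathbb P_{\theta'}}{d\mathbb P_\theta}\Big|_{\mathcal F_t}=\exp\{(\theta'-\theta)X_t-t(\psi(\theta')-\psi(\theta))\}.\tag{2.1}$$

The rewards are $W_n=X_n-X_{n-1}$. Every natural exponential family of infinitely divisible laws has this form. We write $\mu=\psi'$ for the mean reward, $\theta_m$ for the solution of $\mu(\theta)=m$, and

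$$I(\theta,\theta')=\psi(\theta')-\psi(\theta)-\mu(\theta)(\theta'-\theta)$$

for the Kullback–Leibler divergence.

The parameter has a prior $\pi$ with $\int|\mu|\,d\pi<\infty$. Given $X_t=x$, the posterior $\pi_{t,x}$ is proportional to $e^{\theta x-t\psi(\theta)}\pi(d\theta)$. We call the state $(t,x)$ *admissible* if this measure is finite and integrates $|\mu|$. All states with $t>0$ and $x/t\in\mu(\Theta)$ are admissible.

### 2.2. Review of Gittins indices

Let $\gamma=e^{-c}$ be the discount factor. The superscript $j\in\{L,D\}$ distinguishes the Lévy and discrete problems, whose decision times are $\mathbb T^L=[0,\infty)$ and $\mathbb T^D=\{0,1,\dots\}$. Let $\mathcal T^j$ be the set of possibly randomized stopping times with values in $\mathbb T^j\cup\{\infty\}$. By (2.1), the path between integer times can be simulated from the rewards without knowing $\theta$. Every rule in $\mathcal T^D$ is therefore available in the original bandit.

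Define the *profile* of $\tau$ by

$$A_\tau(\theta)=1-\mathbb E_\theta e^{-c\tau}=c\int_0^\infty e^{-cs}\,\mathbb P_\theta(\tau>s)\,ds.$$

It is either positive everywhere or zero everywhere. The Gittins index, the largest ratio of discounted reward to discounted time, is

$$R^j(t,x)=\sup_{\tau\in\mathcal T^j,\ A_\tau>0}\frac{\int\mu A_\tau\,d\pi_{t,x}}{\int A_\tau\,d\pi_{t,x}}.\tag{2.2}$$

In particular, $R^D\le R^L$. For a retirement reward $r$, the stopping boundary is

$$x^j(t)=\inf\{x\in t\mu(\Theta):R^j(t,x)>r\}.$$

Up to a change of coordinates, $x^L$ is the free boundary of Ding and Ryzhov (2016).

For a finite signed measure $\sigma$, put $v(\tau;\sigma)=c^{-1}\int A_\tau\,d\sigma$. Then $R^j(t,x)>r$ if and only if $v(\tau;(\mu-r)\pi_{t,x})>0$ for some $\tau\in\mathcal T^j$.

We say that $\sigma$ *changes sign at* $\vartheta$ if it is nonnegative to the right of $\vartheta$ and nonpositive to the left. A positive function $g$ is *favorable* if $g(\vartheta)=1$, $g\ge1$ to the right of $\vartheta$, and $g\le1$ to the left. In that case $g\sigma-\sigma$ is a nonnegative measure, so

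$$v(\tau;g\sigma)\ge v(\tau;\sigma).\tag{2.3}$$

For example, taking $g(\theta)=e^{(\theta-\theta_r)y}$ with $y>0$ shows that $R^j$ is nondecreasing in $x$.

### 2.3. The failure of interpolation for general families

Outside natural exponential families, the interpolated path may be more informative than the rewards. No general error bound is then possible.

**Proposition 2.1.** *Let the rewards be gamma distributed with unit scale and unknown shape $\alpha$, whose prior has finite mean and unbounded support. Then $R^D<\infty$ and $R^L=\infty$.*

*Proof.* A rule with $\tau\ge1$ has $1-\gamma\le A_\tau\le1$, so $R^D\le\mathbb E\alpha/(1-\gamma)$. The number of jumps larger than $\varepsilon$ in $[0,h]$, divided by $h\log(1/\varepsilon)$, tends almost surely to $\alpha$. We may therefore stop at $h$ if $\alpha\le a$, and never stop otherwise. Letting $h\downarrow0$ gives $R^L\ge a$ for every $a$. □

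## 3. The interpolation error as a shift of the boundary

We first solve the problem for two-point priors, which identifies the correction. We then state the results for general priors.

### 3.1. Two-point priors

Let $d_u(\theta,\theta')$ be the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ on $\mathcal F_u$. Define the symmetric functions

$$H_c^L(\theta,\theta')=\exp\int_0^\infty e^{-cu}d_u\frac{du}{u},\qquad H_c^D(\theta,\theta')=\exp\sum_{n\ge1}e^{-cn}\frac{d_n}{n}.$$

The next lemma is a form of the known Wiener–Hopf solution of one-sided stopping problems (Darling *et al.* (1972), Kaspi and Mandelbaum (1995), Mordecki (2002)).

**Lemma 3.1.** *Let $\theta\ne\theta'$, and let $Z_t$ be the logarithm of (2.1). Then*

$$A_\tau(\theta')\le H^j_c(\theta,\theta')A_\tau(\theta)\quad\text{for all }\tau\in\mathcal T^j.\tag{3.1}$$

*For $z>0$, the first time $\tau_z\in\mathbb T^j$ at which $Z\le-z$ satisfies*

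$$A_{\tau_z}(\theta')\ge e^{-z}H_c^j(\theta,\theta')A_{\tau_z}(\theta)>0.\tag{3.2}$$

*Proof.* Work under $\mathbb P_\theta$, and write $H=H_c^j$. Let $\zeta$ be an independent exponential time of rate $c$ if $j=L$, and the integer part of such a time if $j=D$. Then $A_\tau(\theta)=\mathbb P(\zeta<\tau)$ and $A_\tau(\theta')=\mathbb E[e^{Z_\zeta};\zeta<\tau]$.

Let $\overline Z$ and $\underline Z$ be the supremum and infimum of $Z$ over $\mathbb T^j\cap[0,\zeta]$. We use the Wiener–Hopf factorization (Spitzer (1956), Sato (1999, Section 45)). It states that $Z_\zeta-\overline Z$ is independent of $\overline Z$ and distributed as $\underline Z$, and that

$$\log\mathbb Ee^{\overline Z}=\int_0^\infty e^{-cu}\,\mathbb E(e^{Z_u}-1)^+\frac{du}u,$$

with a sum in place of the integral if $j=D$. Thus $\mathbb Ee^{\overline Z}=H$. Since $\mathbb Ee^{Z_\zeta}=1$, we also have $\mathbb Ee^{\underline Z}=1/H$.

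Let $\underline Z^\tau$ be the infimum over $\mathbb T^j\cap[\tau,\zeta]$. By lack of memory and the strong Markov property,

$$H^{-1}\mathbb E[e^{Z_\zeta};\zeta\ge\tau]=\mathbb E[e^{\underline Z^\tau};\zeta\ge\tau].$$

Subtracting this identity from its version with $\tau=0$ gives

$$e^zH^{-1}A_\tau(\theta')-A_\tau(\theta)=\mathbb E[e^{z+\underline Z}-1;\zeta<\tau]-e^z\,\mathbb E[e^{\underline Z^\tau}-e^{\underline Z};\zeta\ge\tau].$$

For $z=0$, the right-hand side is nonpositive. For $\tau=\tau_z$, its first term is nonnegative and its second term vanishes. Finally, $\tau_z>0$ almost surely. □

For a prior on $\{\theta,\theta'\}$ with $r$ strictly between the two means, the lemma shows that the thresholds in $x$ differ by exactly

$$\rho_c(\theta,\theta')=\frac1{|\theta-\theta'|}\log\frac{H_c^L(\theta,\theta')}{H_c^D(\theta,\theta')}.\tag{3.3}$$

Pinsker's inequality gives $d_u\le1\wedge\sqrt{uI(\theta,\theta')}$. By dominated convergence, (3.3) extends to the diagonal as

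$$\rho_c(\theta,\theta)=\int_0^\infty e^{-cu}\,\mathbb E_\theta(X_u-\mu(\theta)u)^+\frac{du}u-\sum_{n\ge1}\frac{e^{-cn}}n\,\mathbb E_\theta(X_n-\mu(\theta)n)^+.\tag{3.4}$$

Splitting the integral defining $H_c^L$ at $u=1/(c+I)$, we also obtain

$$H_c^D\le H_c^L\le e^3\bigl(1+I(\theta,\theta')/c\bigr).\tag{3.5}$$

### 3.2. General priors

Fix a compact interval $K\subset\mu(\Theta)$. The first theorem is not asymptotic.

**Theorem 3.1.** (a) *Suppose that the rewards are nonnegative. There is a constant $S$, depending only on the family and on $K$, such that*

$$R^L(t+S,x)\le R^D(t,x)\le R^L(t,x)$$

*for every prior and every $c>0$, whenever both states are admissible and $R^D(t,x)\in K$.*

(b) *For an arbitrary family, the same holds with $(t,x-S)$ in place of $(t+S,x)$, for all priors carried by an interval on which $\psi''$ is bounded. The constant may then depend on that interval.*

Part (b) covers all priors for normal rewards. The second theorem shows that the two-point correction is asymptotically exact for general priors, although their boundaries are curved and unknown.

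**Theorem 3.2.** *Let $\pi$ have full support in $\Theta$, and fix $c_0>0$. Let $t\to\infty$, with $r\in K$ and $c\in(0,c_0]$ depending arbitrarily on $t$. Put $m=x^L(t)/t$.*

(a) *If $m$ remains in $K$, then*

$$x^D(t)=x^L(t)+\rho_c(\theta_m,\theta_r)+o(1).$$

(b) *If $\log(1/c)=o(t)$, then $m-r\to0$ and*

$$x^D(t)=x^L(t)+\rho_c(\theta_r,\theta_r)+o(1).$$

The prior need not have a density, and the rewards may be lattice. Part (a) includes horizons $1/c$ that are exponential in $t$. Since one observation moves $x$ by an amount of order 1, the uncorrected error is on the scale of a single decision, and the corrected error is below that scale.

Theorem 3.1 is proved in Section 5.3, and Theorem 3.2 in the Appendix.

## 4. Exponential and Poisson rewards

We now evaluate the correction in the two conjugate models of Ding and Ryzhov (2016).

### 4.1. A corrected index for gamma-exponential bandits

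Let the rewards be exponential, with a gamma$(a,b)$ belief about their rate, where $a>1$. Here $a=a_0+t$ and $b=b_0+x$. Rescaling the rewards in (2.2) gives the known relation $R^j(a,b)=bR^j(a,1)$.

**Corollary 4.1.** (a) *There is an absolute constant $S$ such that $R^L(a+S,b)\le R^D(a,b)\le R^L(a,b)$ for all $a>1$, $b>0$, and $c>0$.*

(b) *Let $u_-<1<u_+$ solve $u-1-\log u=c$. If $a\to\infty$ with $c\le c_0$ and $\log(1/c)=o(a)$, then*

$$\frac{R^D(a,b)}{R^L(a,b)}=1-\frac{s(c)+o(1)}a,\qquad s(c)=1+\frac1{u_+-1}-\frac1{1-u_-}.\tag{4.1}$$

*Moreover, $s(c)\to\frac13$ as $c\to0$.*

(c) *If $a\to\infty$, $c\to0$, and $aR^L(a,1)\to k\in(1,\infty)$, then (4.1) holds with $s(c)$ replaced by*

$$\frac k{k-1}\log\frac{k\log k-k+1}{k-1-\log k}.$$

*Proof.* By scaling, part (a) follows from Theorem 3.1 with $K=\{1\}$.

For rates $\lambda_0>\lambda_1$, put $\Delta=\lambda_0-\lambda_1$ and $\beta=\Delta^{-1}\log(\lambda_0/\lambda_1)$, so that $Z_t=\Delta(X_t-\beta t)$. Let $z_-<\lambda_1<\lambda_0<z_+$ solve

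$$\beta z-\log z=\beta\lambda_0-\log\lambda_0+c.$$

Under rate $\lambda_0$, the processes $\exp\{(\lambda_0-z_\pm)(X_t-\beta t)-ct\}$ are martingales. Downward passage in continuous time has no overshoot, while upward passage in discrete time has an exponential overshoot. Optional stopping therefore gives, for $y\ge0$,

$$\mathbb P(-\underline Z>\Delta y)=e^{-(z_+-\lambda_0)y}\quad(j=L),\qquad \mathbb P(\overline Z>\Delta y)=\frac{z_-}{\lambda_0}e^{-(\lambda_0-z_-)y}\quad(j=D).$$

Consequently,

$$H_c^L=\frac{z_+-\lambda_1}{z_+-\lambda_0},\qquad H_c^D=\frac{\lambda_1(\lambda_0-z_-)}{\lambda_0(\lambda_1-z_-)}.$$

Letting both rates tend to 1 gives $\rho_c=s(c)$. Since $u_\pm=1\pm\sqrt{2c}+2c/3+O(c^{3/2})$, we have $s(c)\to\frac13$. For distinct rates, $H_c^L/H_c^D\to(\beta\lambda_0-1)/(1-\beta\lambda_1)$ as $c\to0$, locally uniformly in the rates.

For $r=1$, the boundaries are $b^j(a)=1/R^j(a,1)$, so $R^D/R^L=b^L/b^D$. Part (b) follows from Theorem 3.2(b). In part (c), $b^L/a\to1/k$, and we apply Theorem 3.2(a) with limiting rates $k$ and 1. □

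### 4.2. A corrected boundary for gamma-Poisson bandits

For Poisson rewards with a gamma$(a,b)$ belief, we have $a=a_0+x$ and $b=b_0+t$. Let $a^j(b)$ be the boundary for a fixed $r>0$.

**Corollary 4.2.** *Let $\Phi>0$ solve $r(\Phi-1+e^{-\Phi})=c$. If $b\to\infty$ with $c\le c_0$ and $\log(1/c)=o(b)$, then*

$$a^D(b)=a^L(b)+\frac1\Phi-r\sum_{n\ge1}e^{-(c+r)n}\frac{(rn)^{\lfloor rn\rfloor}}{\lfloor rn\rfloor!}+o(1).$$

*Proof.* By the Wiener–Hopf factorization, the integral in (3.4) is the expected supremum of $ru-X_u$ up to an exponential time of rate $c$. This supremum is exponential with rate $\Phi$. For a Poisson variable $N$ with mean $z$, we have $\mathbb E(N-z)^+=z\,\mathbb P(N=\lfloor z\rfloor)$. Now apply Theorem 3.2(b). □

## 5. Theoretical analysis

Sections 5.1 and 5.2 treat beliefs carried by a short interval. Section 5.3 deduces Theorem 3.1. The letter $C$ denotes positive constants that depend only on the family, $K$, and $c_0$, unless stated otherwise.

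### 5.1. Monotonicity and growth properties

Let $\delta>0$ be small. A *local problem of width $\delta$* consists of $r\in K$, $c\in(0,c_0]$, and a finite signed measure $\sigma$ on $[\vartheta-\delta,\vartheta+\delta]$, where $\vartheta=\theta_r$. We require that $\sigma$ change sign at $\vartheta$ and have nonzero positive and negative parts. Put

$$\lambda=\theta-\vartheta,\qquad\chi(\lambda)=I(\vartheta,\vartheta+\lambda),\qquad\xi_t=X_t-rt,$$

$$\sigma_{t,y}=e^{\lambda y-\chi(\lambda)t}\sigma,\qquad f(t,y)=\sigma_{t,y}(\Theta).$$

Unmarked expectations are under $\mathbb P_\vartheta$. The function $f$ increases in $y$, and $f(t+s,y+\xi_s)$ is a martingale in $s$. By (2.1), the value function is

$$V^j(t,y)=\sup_{\tau\in\mathcal T^j}v(\tau;\sigma_{t,y})=\sup_{\tau\in\mathcal T^j}\mathbb E\int_0^\tau e^{-cs}f(t+s,y+\xi_s)\,ds.$$

Let $b^j(t)=\inf\{y:V^j(t,y)>0\}$. The ratio of the positive to the negative mass of $\sigma_{t,y}$ increases from 0 to $\infty$ with $y$, so $b^j(t)$ is finite by (3.1). We drop $j$ from statements that hold in both cases.

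**Lemma 5.1.** *Let $\kappa_\pm=\chi(\pm\delta)/\delta$, so that $\kappa_\pm\le C\delta$.*

(a) *The function $V$ is nondecreasing in $y$, and for $u\ge0$,*

$$V(t+u,y-\kappa_-u)\le V(t,y)\le V(t+u,y+\kappa_+u).$$

*Hence $-\kappa_-u\le b(t+u)-b(t)\le\kappa_+u$.*

(b) *The function $V$ is continuous and locally Lipschitz in $y$. If $V_y$ is its right derivative, then $e^{\delta y}V_y(t,y)$ is nondecreasing in $y$.*

(c) *The function $G(y)=cV^L(0,y)-f(0,y)$ is nonincreasing, and for every $\tau\in\mathcal T^L$,*

$$v(\lceil\tau\rceil;\sigma_{0,y})\ge v(\tau;\sigma_{0,y})-G(y).$$

*In particular, $0\le V^L(0,y)-V^D(0,y)\le G(y)$.*

*Proof.* By convexity of $\chi$, the functions $e^{u(\kappa_+\lambda-\chi)}$ and $e^{u(\kappa_-\lambda+\chi)}$ are favorable on $|\lambda|\le\delta$. Thus (a) follows from (2.3).

The derivative of $v(\tau;\sigma_{t,y})$ in $y$ is $c^{-1}\int|\lambda|A_\tau\,d|\sigma_{t,y}|$, which becomes nondecreasing when multiplied by $e^{\delta y}$. So $v$ is a convex function of $-e^{-\delta y}$, and the same holds for its supremum $V$. Together with (a), this proves (b).

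For (c), let $h_s=-f(s,y+\xi_s)$. By (2.1),

$$c\,v(\tau;\sigma_{0,y})=f(0,y)+\mathbb E[e^{-c\tau}h_\tau;\tau<\infty].$$

Thus $G(y)$ is the supremum of the last expectation, and is nonincreasing in $y$. Since $h$ is a martingale and $\lceil\tau\rceil$ is known at time $\tau$,

$$v(\tau;\sigma_{0,y})-v(\lceil\tau\rceil;\sigma_{0,y})=\mathbb E\Big[\frac{e^{-c\tau}-e^{-c\lceil\tau\rceil}}c\,h_\tau;\tau<\infty\Big]\le\mathbb E[e^{-c\tau}h_\tau^+;\tau<\infty].$$

The right-hand side is at most $G(y)$, because we may replace $\tau$ by $\infty$ on $\{h_\tau\le0\}$. □

The accumulated reward is continuous and has an integrable supremum. By standard stopping theory (Peskir and Shiryaev (2006, Chapter I)), the first time $\tau^*(y)\in\mathbb T$ at which $y+\xi_s\le b(s)$ is optimal from $(0,y)$. Furthermore, for bounded $T\in\mathcal T$,

$$V(0,y)\ge\mathbb E\Big[\int_0^Te^{-cs}f(s,y+\xi_s)\,ds+e^{-cT}V(T,y+\xi_T)\Big],\tag{5.1}$$

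with equality when $T\le\tau^*(y)$.

**Lemma 5.2.** *Suppose that $\eta=\delta+\sqrt c$ is sufficiently small. Then $f(0,b(0))<0$. Translate $y$ and rescale $\sigma$ so that $b(0)=0$ and $f(0,0)=-1$, and write $w(y)=V(0,y)$. For a constant $a>0$,*

$$|f(t,y)+1|\le C\eta(|y|+t)e^{\delta|y|},\qquad t\ge0,\tag{5.2}$$

$$w'(y+a)-w'(y)\le C\bigl(1+\eta w'(y)+\eta^2w(y)\bigr),\qquad y\ge-a,\tag{5.3}$$

$$w'(y)\le C(1+y)e^{C\eta y},\qquad y\ge0.\tag{5.4}$$

*Proof.* Translate so that $b(0)=0$. Let $n=\lceil\eta^{-2}\rceil$ and $p(\theta)=\mathbb P_\theta(\xi_n>0)$. For $|\lambda|\le\delta$, the mean of $\xi_n/\sqrt n$ under $\mathbb P_\theta$ is bounded. The central limit theorem, which is uniform on compact parameter sets, gives

$$p'(\theta)=\operatorname{cov}_\theta(\xi_n,\mathbf 1\{\xi_n>0\})\ge\sqrt n/C.$$

Consider the rule that stops at $n$ if $\xi_n\le0$, and at $2n$ otherwise. Its profile is $(1-\gamma^n)(1+\gamma^np)$, and $\gamma^n\ge e^{-2}$. Its value is nonpositive, so

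$$\gamma^n\int|p(\theta)-p(\vartheta)|\,d|\sigma|\le-(1+\gamma^np(\vartheta))f(0,0).$$

It follows that $0<f_y(0,0)=\int|\lambda|\,d|\sigma|\le-C\eta f(0,0)$. For $t\ge0$, we have $f_y(t,y)\le e^{\delta|y|}f_y(0,0)$ and $|f_t|\le C\delta f_y$. This proves (5.2).

Choose $a\in(0,1]$ such that $\mathbb P(\xi_1\ge3a)\ge a$ for all $r\in K$. Put $\xi'=\xi_1-\kappa_+$, where we may assume that $\kappa_+\le a$. For $y\ge-a$, we have $-f(0,y)\le2$. Hence (5.1) with $T=1$ and Lemma 5.1(a) give

$$\mathbb Ew(y+\xi')-w(y)\le C(1+\eta^2w(y)).$$

By Lemma 5.1(b), for every real $u$,

$$w(y+u)-w(y)\ge w'(y)\frac{1-e^{-\delta u}}\delta+\mathbf 1\{u\ge2a\}\,ae^{-2\delta a}\bigl(e^{\delta a}w'(y+a)-w'(y)\bigr).$$

Set $u=\xi'$ and take expectations. Since $\mathbb E(1-e^{-\delta\xi'})/\delta\ge-C\delta$, we obtain (5.3).

Lemma 5.1(b) also gives $w(y+a)-w(y)\le Cw'(y+a)$. The numbers $q_k=w'(ka)+\eta w(ka)$ therefore satisfy $q_{-1}=0$ and $q_{k+1}\le(1+C\eta)q_k+C$. This recursion and Lemma 5.1(b) imply (5.4). □

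### 5.2. The shape of the value function near the boundary

Let $\tau(z)$ be the first time in $\mathbb T^j$ at which $\xi\le-z$, and let $T_N$ be the first time in $\mathbb T^j$ at which $\xi\ge N$. Both are finite almost surely.

The overshoots at these times have second moments that are bounded over all positive levels. For $j=D$, the ladder heights have all moments (Lai (1976)). The overshoots of a renewal process with a finite third moment have bounded second moments (Lorden (1970)), which gives the claim. For $j=L$, choose $k$ with $\mathbb P(\sup_{s\le1}|\xi_s|\le k)\ge\frac12$. By the strong Markov property, the probability that the continuous overshoot exceeds $u+k$ is at most twice the probability that the discrete overshoot exceeds $u$.

Define

$$U^j(z)=-\mathbb E\xi_{\tau(z)},\qquad F^j(y)=\int_{-\infty}^yU^j(z)\,dz.$$

The function $U^j$ is nondecreasing, vanishes for $z\le0$, and satisfies $U^j(z)=z+O(1)$ for $z>0$.

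**Lemma 5.3.** *Consider local problems with $\eta_n\to0$ and $\vartheta_n\to\vartheta$, normalized as in Lemma 5.2. Along a subsequence, $w_n\to\alpha F^j$ locally uniformly, where $\alpha>0$ and $F^j$ is computed under $\mathbb P_\vartheta$.*

*Proof.* By (5.4), a subsequence converges locally uniformly to a function $w$ that vanishes on $(-\infty,0]$. By Lemma 5.1(b) and (5.3), $w$ is convex and nondecreasing, with

$$|w'(y)-w'(z)|\le C(1+|y-z|).\tag{5.5}$$

By Lemma 5.1(a) and (5.2), we have $V_n(t,y)\to w(y)$, $b_n(t)\to0$, and $f_n\to-1$, locally uniformly for $t\ge0$.

Fix $y$, $\varepsilon>0$, and a bounded $T\in\mathcal T^j$. Apply (5.1) at both $y$ and $y+\varepsilon$ with the time $T\wedge\tau_n^*(y)$. It is an equality at $y$, so subtraction gives a lower bound on $w_n(y+\varepsilon)-w_n(y)$. Using $T\wedge\tau_n^*(y+\varepsilon)$ instead gives an upper bound, in which both terminal values vanish on $\{\tau_n^*(y+\varepsilon)\le T\}$. For large $n$,

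$$\{\tau(y-\varepsilon)>T\}\subset\{\tau_n^*(y)>T\},\qquad\{\tau_n^*(y+\varepsilon)>T\}\subset\{\tau(y+2\varepsilon)>T\}.$$

On bounded time intervals, $d\mathbb P_{\vartheta_n}/d\mathbb P_\vartheta\to1$ in $L^2$. The growth bounds (5.2) and (5.4) then allow us to pass to the limit, and the running rewards cancel. With $g(z)=w(z+\varepsilon)-w(z)$, we obtain

$$\mathbb E[g(y+\xi_T);\tau(y-\varepsilon)>T]\le g(y)\le\mathbb E[g(y+\xi_T);\tau(y+2\varepsilon)>T].\tag{5.6}$$

Take $T=T_N\wedge k$ and let $k\to\infty$. Since $g(y+\xi_T)\le g(y+\xi_{T_N})$, which is integrable, (5.6) also holds for $T=T_N$.

Let $O_N=\xi_{T_N}-N$ and $p_N(z)=\mathbb P(T_N<\tau(z))$. Since $p_N(z)\to0$, the Cauchy–Schwarz inequality gives

$$\mathbb E[1+O_N;T_N<\tau(z)]\to0.$$

Optional stopping at $T_N\wedge\tau(z)$ then shows that $Np_N(z)\to U^j(z)$. By (5.5), $g(y+\xi_{T_N})=\varepsilon w'(N)+O(1+O_N)$, and $w'(N)/N$ has a finite limit $\alpha$ along some sequence $N\to\infty$. Thus (5.6) yields

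$$\alpha\varepsilon U^j(y-\varepsilon)\le w(y+\varepsilon)-w(y)\le\alpha\varepsilon U^j(y+2\varepsilon).$$

Summing over a grid and letting $\varepsilon\to0$ gives $w=\alpha F^j$.

Suppose that $\alpha=0$. Equality in (5.1), with $y=1$ and $T=\tau_n^*(1)\wedge1$, would give $0\le-\mathbb E[\tau(\tfrac12)\wedge1]<0$. Hence $\alpha>0$. □

**Proposition 5.1.** *There is a function $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that every local problem of width $\delta$ satisfies*

$$|b^D(0)-b^L(0)-\rho_c(\vartheta,\vartheta)|\le\omega(\delta).$$

*Moreover, $\rho_c(\vartheta,\vartheta)$ is bounded over $r\in K$ and $c\in(0,c_0]$.*

*Proof.* Consider local problems with $\delta_n\to0$, $\vartheta_n\to\vartheta$, and $c_n\to\bar c$. We show that the gap $b^D(0)-b^L(0)$ is bounded and, up to $o(1)$, does not depend on the choice of $\sigma_n$. This suffices, because two-point measures have the gap (3.3), which can be made arbitrarily close to $\rho_{c_n}(\vartheta_n,\vartheta_n)$.

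*Case 1: $\bar c=0$.* Normalize so that $b^L(0)=0$ and $f(0,0)=-1$. Along a subsequence, $V^L(0,\cdot)\to\alpha F^L$ and $G\to1$. Since $F^L$ is unbounded, Lemma 5.1(c) shows that $b^D(0)$ is bounded. Pass to a subsequence along which $b^D(0)\to\rho$. By (5.2), $f(0,b^D(0))\to-1$. Applying Lemma 5.3 to the discrete problem gives $\alpha'>0$ such that

$$0\le\alpha F^L(y)-\alpha'F^D(y-\rho)\le1\quad\text{for all }y.$$

Both $F^L$ and $F^D$ equal $y^2/2+O(y)$ as $y\to\infty$, so $\alpha=\alpha'$. Also, $F^D(y)-F^D(y-\rho)=\rho y+O(1)$. Therefore

$$\rho=\lim_{y\to\infty}\frac{F^D(y)-F^L(y)}y,$$

which depends only on $\vartheta$. The argument applies to every subsequence, so the whole sequence of gaps converges to this limit.

*Case 2: $\bar c>0$.* We drop the index $n$ and allow constants to depend on $\bar c$. For a rule with positive profile, define the probability average

$$\langle g\rangle=\frac c{A_\tau(\vartheta)}\,\mathbb E\int_0^\tau e^{-cs}g(s,\xi_s)\,ds.$$

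Choose a constant $k>0$ with $\chi(\pm k)\le c/2$. Dynkin's formula for $e^{-cs\pm k\xi_s}$ gives, for bounded $\tau$,

$$\frac c2\,\mathbb E\int_0^\tau e^{-cs}\cosh(k\xi_s)\,ds\le1-\mathbb E[e^{-c\tau}\cosh(k\xi_\tau)]\le A_\tau(\vartheta).$$

By monotone convergence, $\langle\cosh k\xi\rangle\le2$ for every rule. Under this average, $s$ has density proportional to $e^{-cs}\mathbb P(\tau>s)$, so $\langle s^2\rangle\le2/c^2$. Hence $M_\tau=\langle\xi\rangle$ is bounded and, uniformly in $\tau$,

$$\frac{A_\tau(\vartheta+\lambda)}{A_\tau(\vartheta)}=\langle e^{\lambda\xi-\chi(\lambda)s}\rangle=\exp\{\lambda M_\tau+O(\lambda^2)\}.$$

By (2.3), $\int A_\tau\,d\sigma_{0,y}/A_\tau(\vartheta)$ lies between $f(0,y+M_\tau-C\delta)$ and $f(0,y+M_\tau+C\delta)$. If $y_0$ is the zero of $f(0,\cdot)$, it follows that

$$b^j(0)=y_0-\sup_{\tau\in\mathcal T^j}M_\tau+O(\delta).$$

The supremum does not depend on $\sigma$, and $y_0$ cancels from the gap. □

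### 5.3. Proof of Theorem 3.1

The proof separates the parameters near $\theta_r$ from the rest. The former are handled by the preceding lemmas, and the latter are strongly reweighted by the change of state.

Let $r\in K$ and $\vartheta=\theta_r$. In part (a), put $\varphi(\theta)=\psi(\theta)-\psi(\vartheta)$, which is increasing. Since $X_u\ge0$, the ratio (2.1) is at least $e^{-u(\psi(\theta')-\psi(\theta))}$ at time $u$ when $\theta'>\theta$. Hence $d_u(\vartheta,\theta)\le u|\varphi(\theta)|$. In part (b), put $\varphi(\theta)=C(\theta-\vartheta)$, with $C$ depending on the bound for $\psi''$, and use Pinsker's inequality. In both cases, on the support of the prior,

$$\log H_q^L(\vartheta,\theta)\le\max(1,1/q)\,|\varphi(\theta)|,\qquad q>0.\tag{5.7}$$

It is enough to find $S$ with the following property: if $\sigma$ changes sign at $\vartheta$ and $v(\tau;\sigma)>0$ for some $\tau\in\mathcal T^L$, then $v(\tau';e^{S\varphi}\sigma)>0$ for some $\tau'\in\mathcal T^D$. Indeed, with $r=R^D(t,x)$, this property prevents $R^L$ from exceeding $r$ at the shifted state. Admissibility makes all the measures below finite.

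*Step 1: choice of constants.* In a local problem, write $b=b^L(0)$ and $h(y)=-f(0,y)$. Let $\zeta$ be an independent unit exponential time. There are $\eta_0\le\frac13$ and $Y$ such that, whenever $\eta\le\eta_0$,

$$V^L(0,b+Y)\ge3h(b),\qquad\mathbb EV^L(\zeta,b-Y+\xi_\zeta)\le h(b)/6.\tag{5.8}$$

If the first inequality failed along a sequence with $\eta_n\to0$ and $Y_n\to\infty$, the limit in Lemma 5.3 would be bounded, which is impossible. For the second, Lemma 5.1(a) bounds the expectation by $h(b)\,\mathbb Ew(\xi_\zeta+\kappa_-\zeta-Y)$. The variable $\xi_\zeta+\kappa_-\zeta$ has a uniformly bounded exponential moment, so (5.4) gives the claim for small $\eta_0$ and large $Y$.

Fix $\delta=\eta_0/2$. If $c>\delta^2$, then (3.1), (5.7), and (2.3) give $\int e^{\varphi/\delta^2}d\sigma>0$. The rule $\tau'=\infty$ then works for every $S\ge\delta^{-2}$. From now on, let $c\le\delta^2$.

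*Step 2: lengthening the rule.* Take an independent unit-rate Poisson process, with first point $\zeta$. Apply $\tau$ repeatedly to the successive increments of $X$. Let $\tilde\tau$ be the end of the first run that contains a Poisson point. If $A_\tau^+$ is the profile of $\tau$ at discount rate $c+1$, summing a geometric series gives

$$A_{\tilde\tau}=A_\tau/A_\tau^+.$$

Since $\tilde\tau\ge\zeta$, we also have $A_{\tilde\tau}\ge c/(1+c)$. By (3.1) and (5.7), $e^\varphi A_\tau^+(\vartheta)/A_\tau^+$ is favorable. Therefore $p=v(\tilde\tau;e^\varphi\sigma)>0$.

Write $e^\varphi\sigma=\sigma^0+\sigma^{\uparrow}-\sigma^{\downarrow}$, where the three measures are carried by $|\lambda|\le\delta$, $\lambda>\delta$, and $\lambda<-\delta$. Denote their values under $\tilde\tau$ by $v_0$, $v_\uparrow$, and $v_\downarrow$. Then

$$p=v_0+v_\uparrow-v_\downarrow,\qquad v_\uparrow\ge0,\qquad\sigma^\downarrow(\Theta)\le2v_\downarrow.$$

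We will show that $\sup_{\tau'\in\mathcal T^D}v(\tau';e^{S\varphi}\sigma)\ge p/2$. This inequality is preserved when added atoms at $\vartheta\pm\delta$ tend to 0. We may therefore assume that $\sigma^0$ defines a local problem, and we use $b$, $h$, $G$, and $V^j$ for that problem.

Given $\Lambda$, we can choose $S$ so large that, for every rule $\tau'$ and every $y\le2Y$,

$$v(\tau';e^{S\varphi}\sigma)\ge v(\tau';\sigma^0_{0,y})+\Lambda v(\tau';\sigma^\uparrow)-\Lambda^{-1}v(\tau';\sigma^\downarrow).\tag{5.9}$$

This follows from (2.3), because $\varphi$ is increasing and $\varphi'\ge1/C$ on $|\lambda|\le\delta$. Let $\tau_1=\lceil\tilde\tau\rceil$. Its profile satisfies $A_{\tilde\tau}\le A_{\tau_1}\le A_{\tilde\tau}+c\le3A_{\tilde\tau}$.

*Step 3: the case $b\ge Y$.* Here $G(0)=h(0)\ge h(b)$. Since $\tilde\tau\ge\zeta$, (5.8) gives

$$v_0\le-\frac{h(0)}{1+c}+\mathbb EV^L(\zeta,\xi_\zeta)\le-\frac{h(0)}3.$$

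By Lemma 5.1(c), $v(\tau_1;\sigma^0)\ge4v_0$. For $\Lambda\ge4$, (5.9) yields

$$v(\tau_1;e^{S\varphi}\sigma)\ge4v_0+\Lambda v_\uparrow-3v_\downarrow/\Lambda\ge4p.$$

*Step 4: the case $b<Y$.* Put $y_1=b+Y$, and let $\tau_2$ be the optimal discrete rule from $(0,y_1)$. By (5.8), $G(y_1)\le V^L(0,y_1)/2$. Lemma 5.1(c) therefore gives

$$v(\tau_2;\sigma^0_{0,y_1})\ge G(y_1),\qquad v(\tau_1;\sigma^0_{0,y_1\vee0})\ge v_0-G(y_1).$$

Since $b^D(n)\ge b^L(n)\ge b-\kappa_-n$, the event $\tau_2>n$ implies that $\xi_n+\kappa_-n>-Y$. Under $\mathbb P_{\vartheta-\delta}$, this walk has drift $\chi'(-\delta)+\chi(-\delta)/\delta\le-\delta/C$. It is stochastically smaller under smaller parameters. An exponential bound now gives $\mathbb E_\theta\tau_2\le C_1$ for all $\theta\le\vartheta-\delta$, with $C_1$ depending only on the constants already fixed. Hence $v(\tau_2;\sigma^\downarrow)\le2C_1v_\downarrow$.

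Adding (5.9) for the two rules, with $\Lambda\ge3+2C_1$, we obtain

$$v(\tau_1;e^{S\varphi}\sigma)+v(\tau_2;e^{S\varphi}\sigma)\ge v_0+\Lambda v_\uparrow-(3+2C_1)v_\downarrow/\Lambda\ge p.$$

One of the two rules has value at least $p/2$, as required. □

## 6. Numerical illustration

Published indices for normal rewards allow a check that requires no solution of a free-boundary problem. Let the rewards have unit variance, and let the belief be normal with mean 0 and variance $1/n$. For $c\le c_0$ and $\log(1/c)=o(n)$, translation invariance and Theorem 3.2(b) give

$$R^L=R^D+\frac{\rho_c+o(1)}n,\qquad\rho_c=\frac1{\sqrt{2c}}-\sum_{k\ge1}\frac{\gamma^k}{\sqrt{2\pi k}}.$$

As $c\to0$, $\rho_c$ tends to Chernoff's constant $0.5826\ldots$.

By Brownian scaling, $n\sqrt c\,R^L$ depends only on $nc$. The same should be nearly true of the corrected discrete index. Table 1 uses the values of $R^D$ computed by Gittins and reproduced in Yao (2006, Table 1).

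TABLE 1: Discrete indices before and after correction.

| $\gamma$ | $n$ | $nc$ | $n\sqrt c\,R^D$ | $\sqrt c\,(nR^D+\rho_c)$ |
|---|---|---|---|---|
| 0.95 | 10 | 0.51 | 0.430 | 0.561 |
| 0.99 | 50 | 0.50 | 0.500 | 0.559 |
| 0.995 | 100 | 0.50 | 0.517 | 0.558 |
| 0.9 | 50 | 5.27 | 0.493 | 0.679 |
| 0.95 | 100 | 5.13 | 0.547 | 0.678 |
| 0.99 | 500 | 5.03 | 0.620 | 0.678 |
| 0.995 | 1000 | 5.01 | 0.639 | 0.680 |

Within each group of similar $nc$, the uncorrected values vary by about 20% to 30%. The corrected values agree to within 1%, even for $n=10$.

For exponential rewards, the constant $s(c)$ in (4.1) equals 0.294, 0.327, and 0.333 at $\gamma=0.5$, $0.9$, and $0.99$.

## 7. Conclusion

For nonnegative rewards in a natural exponential family, Lévy interpolation misstates the Gittins index by at most the effect of a bounded number of observations, whatever the prior and the discount factor. For large samples, the error is an explicit displacement of the boundary. Once this displacement is applied, the interpolated boundary locates the optimal discrete-time threshold to within a vanishing fraction of one reward.

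Our compactness argument gives neither a numerical value of $S$ nor a rate in Theorem 3.2. In particular, we do not know whether $S=1$ suffices in Theorem 3.1(a). Families with several unknown parameters also remain open, since (2.3) relies on the ordering of $\Theta$.

## Appendix. Proof of Theorem 3.2

For the moment, let $m\in K$ depend arbitrarily on $t$. Passing to a subsequence, assume that $\theta_m\to\theta_0$, $\vartheta=\theta_r\to\theta_1$, and $c\to\bar c$. Constants may now depend on $\pi$. Put

$$\sigma=(\mu-r)e^{-tI(\theta_m,\cdot)}\pi,\qquad\sigma_y=e^{(\theta-\vartheta)y}\sigma.$$

Let $\sigma^\pm$ be the positive and negative parts of $\sigma$, with masses $B^\pm$. Call $y$ *$j$-active* if $R^j(t,tm+y)>r$, that is, if $\int A_\tau\,d\sigma_y>0$ for some $\tau\in\mathcal T^j$. When $tm=x^L(t)$, positive $y$ are $L$-active and negative $y$ are not.

*Preliminary estimates.* For fixed $Y$ and $\theta'$ in a compact set, convexity gives

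$$(1+I(\theta',\theta))e^{Y|\theta|}\le Ce^{CI(\theta_m,\theta)}.\tag{A.1}$$

Since $\pi$ has full support and integrates $|\mu|$, every nonempty open interval $J\subset\Theta$ satisfies

$$|\sigma|(J)=\exp\{-t\inf_JI(\theta_0,\cdot)+o(t)\}.\tag{A.2}$$

By (A.1), this remains true after inserting the weights $e^{(\theta-\vartheta)y}$ and $1+I(\theta',\theta)$, uniformly for $|y|\le Y$.

If $\theta_0>\theta_1$, then (A.2) shows that the rule $\tau=\infty$ eventually makes every fixed $y$ active. This cannot happen at the boundary, so we assume that $\theta_0\le\theta_1$. Then $B^-=e^{o(t)}$ and $B^+=e^{-tI(\theta_0,\theta_1)+o(t)}$.

For $\kappa>0$, let $N=\lceil e^{\kappa t}\rceil$ and $E=\{X_N-rN>N^{2/3}\}$. An exponential bound, Chebyshev's inequality, and stochastic monotonicity give

$$\mathbb P_\theta(E)\le e^{-N^{1/3}/C}\ \text{ if }\theta\le\vartheta,\qquad\mathbb P_\theta(E)\ge1-CN^{-1/3}\ \text{ if }\mu(\theta)\ge r+2N^{-1/3}.\tag{A.3}$$

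The remaining parameters have $\sigma^+$-mass at most $2N^{-1/3}e^{-tI(\theta_0,\theta_1)+o(t)}=o(B^+)$.

*Case 1: $\theta_0=\theta_1$ and $tm=x^L(t)$.* We first show that $\log(1/c)=o(t)$. Otherwise, $c\le e^{-2\kappa t}$ along a subsequence, for some $\kappa>0$. Let $\tau=\infty$ on $E$, and $\tau=N$ off $E$. Then $\mathbb P_\theta(E)\le A_\tau(\theta)\le cN+\mathbb P_\theta(E)$. By (A.2) and (A.3), this rule makes $y=-1$ active, a contradiction.

Fix small $\delta,\varepsilon>0$ and a large $Y$. Let $\sigma^0$ be the restriction of $\sigma$ to $[\vartheta-\delta,\vartheta+\delta]$, which defines a local problem. By (3.1) and (3.5), the ratio $A_\tau(\theta)/A_\tau(\vartheta)$ is at least $c/C$ on this interval, and at most $C(1+I(\vartheta,\theta))/c$ everywhere. Hence, for some $\kappa>0$, all rules, and all $|y|\le Y$,

$$\Big|\int A_\tau\,d(\sigma_y-\sigma_y^0)\Big|\le c^{-1}e^{-\kappa t}A_\tau(\vartheta),\qquad\pm\int A_\tau\,d(\sigma^0_{y\pm\varepsilon}-\sigma_y^0)\ge c\,e^{o(t)}A_\tau(\vartheta).$$

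Since $\log(1/c)=o(t)$, we conclude that, for large $t$,

$$\int A_\tau\,d\sigma^0_{y-\varepsilon}\le\int A_\tau\,d\sigma_y\le\int A_\tau\,d\sigma^0_{y+\varepsilon}.$$

Thus the $L$-boundary of $\sigma^0$ is within $\varepsilon$ of 0. Its $D$-boundary is bounded by Proposition 5.1. If $Y$ is large enough, that boundary is therefore within $\varepsilon$ of $x^D(t)-x^L(t)$. Consequently,

$$|x^D(t)-x^L(t)-\rho_c(\vartheta,\vartheta)|\le2\varepsilon+\omega(\delta).$$

Proposition 5.1, applied to a two-point measure, also gives $|\rho_c(\theta_m,\vartheta)-\rho_c(\vartheta,\vartheta)|\le\omega(\delta)$ for large $t$. Letting $\delta,\varepsilon\to0$ proves both formulas of the theorem in this case.

*Case 2: $\Delta=\theta_1-\theta_0>0$.* We have

$$\log(cH_c^L)=\int_0^\infty\bigl(e^{-u}-e^{-cu}(1-d_u)\bigr)\frac{du}u,\qquad\log\bigl((1-\gamma)H_c^D\bigr)=-\sum_{n\ge1}\gamma^n\frac{1-d_n}n.$$

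For distinct parameters, $1-d_u\le\mathbb Ee^{Z_u/2}$ decays exponentially. By dominated convergence, $cH_c^j(\theta,\theta')$ extends to a positive continuous function on $\{\theta\ne\theta'\}\times[0,c_0]$. Let $\bar H^j$ be its value at $(\theta_0,\theta_1,\bar c)$. For $j=D$ and $\bar c=0$, this is the constant used in sequential testing by Lorden (1977).

By (A.2), the measures $\sigma^-/B^-$ and $\sigma^+/B^+$ give exponentially small mass to the complement of any neighborhood of $\theta_0$ and $\theta_1$, respectively. This also holds with the weights in (A.1). Put $Q=B^+/(cB^-)$, and fix $y$ and $\varepsilon>0$.

For $\theta'$ in a small neighborhood of $\theta_0$ and for large $t$, (3.1) and (3.5) give

$$\int A_\tau\,d\sigma_y^+\le A_\tau(\theta')\int H_c^j(\theta',\cdot)\,d\sigma_y^+\le(1+\varepsilon)A_\tau(\theta')\bar H^jB^+/c$$

for every $\tau\in\mathcal T^j$. Integrate over this neighborhood against $\sigma_y^-$, which gives it mass $(1+o(1))e^{-\Delta y}B^-$. Since $\varepsilon$ is arbitrary, we find that

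$$y\text{ is eventually not }j\text{-active if }\limsup e^{\Delta y}\bar H^jQ<1.\tag{A.4}$$

Now let $tm=x^L(t)$. Since $y=1$ is $L$-active, $Q$ is bounded away from 0. Hence $c=O(B^+/B^-)$ and $\bar c=0$.

For the converse of (A.4), take the rule $\tau_z$ of Lemma 3.1 for the pair $(\theta_0,\theta_1)$. Letting $c\to0$ in (3.2) gives

$$\mathbb P_{\theta_1}(\tau_z=\infty)\ge e^{-z}\bar H^j\,\mathbb E_{\theta_0}\tau_z.\tag{A.5}$$

The process $Z$ has negative drift for $\theta$ near $\theta_0$, and positive drift for $\theta$ near $\theta_1$. In these neighborhoods, $\mathbb P_\theta(\tau_z>u)$ and $\mathbb P_\theta(u<\tau_z<\infty)$, respectively, decay exponentially in $u$, uniformly in $\theta$. By (2.1), $\mathbb E_\theta\tau_z$ is therefore continuous at $\theta_0$, and $\mathbb P_\theta(\tau_z=\infty)$ is continuous at $\theta_1$.

Let $\tau=\tau_z$ if $\tau_z\le N$. Otherwise, let $\tau=\infty$ on $E$ and $\tau=N$ off $E$. Then

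$$\mathbb P_\theta(\tau_z=\infty)-\mathbb P_\theta(E^{\mathsf c})\le A_\tau(\theta)\le c\,\mathbb E_\theta(\tau_z\wedge N)+\mathbb P_\theta(E).$$

Choose a neighborhood of $\theta_0$ on which $\mathbb E_\theta\tau_z\le(1+\varepsilon)\mathbb E_{\theta_0}\tau_z$. Then choose $\kappa$ so small that $N$ times the $\sigma_y^-$-mass outside this neighborhood is $o(B^-)$. Using (A.3), we obtain

$$\int A_\tau\,d\sigma_y\ge\bigl(\mathbb P_{\theta_1}(\tau_z=\infty)-o(1)\bigr)B^+-(1+\varepsilon+o(1))\,c\,e^{-\Delta y}B^-\,\mathbb E_{\theta_0}\tau_z.$$

Since $z$ and $\varepsilon$ are arbitrary, (A.5) shows that

$$y\text{ is eventually }j\text{-active if }\liminf e^{\Delta y}\bar H^jQ>1.\tag{A.6}$$

Both (A.4) and (A.6) hold along every subsequence. For $j=L$, they force $\bar H^LQ\to1$. For $j=D$, they then give

$$x^D(t)-x^L(t)\to\Delta^{-1}\log(\bar H^L/\bar H^D)=\lim\rho_c(\theta_m,\theta_r).$$

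This proves part (a).

For part (b), enlarge $K$ slightly and fix a small $\varepsilon>0$. With $m=r+\varepsilon$, the point $y=0$ is eventually active, by the preliminary estimates. With $m=r-\varepsilon$, the assumption $\log(1/c)=o(t)$ gives $Q\to0$, so $y=0$ is eventually not active, by (A.4). Hence $x^L(t)/t-r\to0$, and Case 1 applies. □
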